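\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\pinf}{p_\infty}
\newcommand{\divg}{\operatorname{div}}
\newcommand{\precs}{\prec_{\mathrm{s}}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\id}{\mathbf{I}_d}

\begin{document}

\title[Completeness of the R\'enyi second laws]{Completeness of the R\'enyi second laws for Fokker-Planck equations with controlled mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Fokker-Planck equation with detailed balance dissipates the R\'enyi divergence of every order. We prove a converse for equations whose mobility is a scalar function of time and space, bounded above and below. On the torus, a nonequilibrium density that is bounded above and below can be steered exactly to a second density, with a one-dimensional catalyst that is returned exactly, if and only if the second density is H\"older continuous and all R\'enyi divergences to and from the Gibbs state strictly decrease. Without a catalyst, on tori of dimension at least two, the reachable densities are exactly the H\"older continuous ones that are strictly majorized by the initial one. On $\RR^d$, $d\ge2$, every Gibbs-preserving Markov operator is a strong limit of such evolutions. For $d\ge2$ we also prove an approximate converse to the Jarzynski-Hummer-Szabo identity, for driving by the potential over unlimited times.
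\end{abstract}

\maketitle

\section{Introduction and main results}

Let $\Omega$ be $\RR^d$ or the torus $\TT^d=\RR^d/\ZZ^d$, and let $V$ be a smooth potential such that $\pinf=e^{-V}$ is a probability density. This paper concerns the transitions that can be produced by the Fokker-Planck equation
\begin{equation}\label{eq:fp}
\partial_t p_t=\divg\bigl(A_t(x)\,(\nabla p_t+p_t\nabla V)\bigr).
\end{equation}
The \emph{mobility} $A$ is a measurable field of symmetric matrices on $[0,T]\times\Omega$ with $\Lambda^{-1}\id\le A\le\Lambda\id$ for some finite $\Lambda$. It is \emph{isotropic} if $A=m\id$ for a scalar function $m$. At each instant \eqref{eq:fp} satisfies detailed balance with respect to $\pinf$. Changing $A$ thus changes the coupling to the heat bath and leaves the energy landscape fixed.

We use the same letter for a density and its measure. The ratio $h_t=p_t/\pinf$ solves
\begin{equation}\label{eq:weak}
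\frac{\ud}{\ud t}\int h_t f\ud\pinf=-\int A_t\nabla h_t\cdot\nabla f\ud\pinf,\qquad f\in H^1(\pinf).
\end{equation}
For $h_0\in L^2(\pinf)$ there is a unique solution in $C_tL^2\cap L^2_tH^1$. The map $S_A\colon h_0\mapsto h_T$ extends to a \emph{Markov operator}, by which we mean a positive operator on $L^1(\pinf)$ that preserves constants and integrals. We say that $A$ \emph{steers} $p_0$ to $p_T$, or $h_0$ to $h_T$. The value of $T$ can be changed at will by rescaling $A$.

The R\'enyi divergence of order $\alpha$ is
\[
D_\alpha(p\,\|\,q)=\frac1{\alpha-1}\ln\int p^\alpha q^{1-\alpha}\ud x,\qquad \alpha\in(0,1)\cup(1,\infty).
\]
For $\alpha=1$ it is the relative entropy, and $D_\infty(p\,\|\,q)=\ln\operatorname{ess\,sup}(p/q)$; see \cite{EH}. For $A=\id$ and uniformly convex $V$, Cao, Lu and Lu \cite{CLL} proved that $D_\alpha(p_t\,\|\,\pinf)$ decays exponentially for every finite order. They also identified the equation, formally, as a gradient flow of each of these functionals. Decay estimates under functional inequalities were then obtained by Vempala and Wibisono \cite{VW}. For a general mobility, the data processing inequality shows that
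\[
\DD_\alpha(h_t):=\bigl(D_\alpha(p_t\,\|\,\pinf),\ D_\alpha(\pinf\,\|\,p_t)\bigr)
\]
is non-increasing. Inequalities between such pairs are always meant in both components. Only the orders $\alpha\in[\frac12,\infty]$ need to be considered, because $(1-\alpha)D_\alpha(p\,\|\,q)=\alpha D_{1-\alpha}(q\,\|\,p)$ for $0<\alpha<1$.

\subsection*{Motivation and main results}

The work \cite{CLL} was prompted by the second laws of thermodynamics of Brand\~ao \emph{et al.} \cite{BHNOW}. On a finite state space these laws have a converse. Up to approximation, the decrease of all R\'enyi divergences is sufficient for a transition, provided that one may borrow a catalyst and apply an arbitrary Gibbs-preserving stochastic map. We ask whether this converse holds for Fokker-Planck dynamics.

There is reason to doubt it. Equation \eqref{eq:fp} is memoryless and local, and it has no circulating drift. On a finite state space the first restriction alone creates additional laws, as Lostaglio and Korzekwa showed \cite{LK}. Our first theorem says that for diffusions with a catalyst, regularity of the target is the only further constraint. The catalyst is a particle on the circle with zero potential, so the joint potential on $\TT^{d+1}$ is $(x,z)\mapsto V(x)$.

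\begin{theorem}\label{thm:renyi}
Let $\Omega=\TT^d$ with $d\ge1$. Let $p\ne\pinf$ be a probability density that is bounded above and away from zero, and let $q$ be a probability density. The following are equivalent.
\begin{enumerate}
\item[(i)] There are a smooth positive probability density $r$ on $\TT$ and an isotropic mobility on $\TT^{d+1}$ that steers $p\otimes r$ to $q\otimes r$.
\item[(ii)] The density $q$ is H\"older continuous, and for every $\alpha\in[\frac12,\infty]$,
\[
D_\alpha(q\,\|\,\pinf)<D_\alpha(p\,\|\,\pinf)\quad\text{and}\quad D_\alpha(\pinf\,\|\,q)<D_\alpha(\pinf\,\|\,p).
\]
\end{enumerate}
\end{theorem}

Here and below, H\"older continuity is with some positive exponent. Theorem \ref{thm:renyi} rests on a description of the reachable set without a catalyst.

\begin{definition}[Majorization]
Let $g,h\in L^1(\pinf)$ have the same mean, and put
\[
\Delta_{g,h}(c)=\int (h-c)_+\ud\pinf-\int(g-c)_+\ud\pinf .
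\]
We write $g\prec h$ if $\Delta_{g,h}\ge0$ on $\RR$. We write $g\precs h$, and say that $g$ is \emph{strictly majorized} by $h$, if $g$ is bounded and $\Delta_{g,h}>0$ on $[\operatorname{ess\,inf}g,\operatorname{ess\,sup}g]$.
\end{definition}

For density ratios, $\prec$ is the thermomajorization order of \cite{HO}. The two relations and $\DD_\alpha$ depend only on distributions, so we also use them for random variables.

\begin{theorem}\label{thm:reach}
Let $\Omega=\TT^d$ with $d\ge2$, and let $p\neq\pinf$ and $q$ be probability densities. The following are equivalent.
\begin{enumerate}
\item[(i)] Some mobility steers $p$ to $q$.
\item[(ii)] Some isotropic mobility, smooth on $[0,T)\times\TT^d$, steers $p$ to $q$.
\item[(iii)] The density $q$ is H\"older continuous and $q/\pinf\precs p/\pinf$.
\end{enumerate}
\end{theorem}

That (i) implies (iii) follows from the classical results of Nash and Aronson. The converse says that H\"older regularity and strict dissipation are all that uniform parabolicity implies about a pair of initial and final values.

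The next result is approximate, but it holds on $\RR^d$ as well and treats all initial data with one sequence of mobilities.

\begin{theorem}\label{thm:dense}
Let $\Omega=\RR^d$ or $\TT^d$ with $d\ge2$. For every Markov operator $M$ there are smooth isotropic mobilities $m_n$ such that $S_{m_n}h\to Mh$ in $L^1(\pinf)$ for all $h\in L^1(\pinf)$.
\end{theorem}

This gives a version of Theorem \ref{thm:renyi} on $\RR^d$, the setting of \cite{CLL}, with no bounds on the densities. Give the catalyst the standard Gaussian Gibbs state $\gamma$ on $\RR$. Call $q$ \emph{catalytically accessible} from $p$ if there is a density $r$, with $r/\gamma$ bounded above and away from zero, such that isotropic mobilities steer $p\otimes r$ arbitrarily close to $q\otimes r$ in $L^1$. The catalyst is fixed before the error tends to zero.

\begin{coro}\label{cor:Rd}
Let $p,q$ be probability densities on $\RR^d$, $d\ge1$. Then $q$ is an $L^1$ limit of densities catalytically accessible from $p$ if and only if $\DD_\alpha(q/\pinf)\le\DD_\alpha(p/\pinf)$ for all $\alpha\in[\frac12,\infty]$.
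\end{coro}

Finally, we keep $A=\id$ and drive the potential. A \emph{protocol} consists of times $0=t_0\le\dots\le t_n=T$ and potentials $U_0=V,U_1,\dots,U_n,U_{n+1}=V$, with each $U_j-V$ smooth and bounded. On $(t_{j-1},t_j)$ the particle follows $\mathrm{d}X_t=-\nabla U_j(X_t)\ud t+\sqrt2\ud B_t$. The work done on it is
\[
W=\sum_{j=0}^n (U_{j+1}-U_j)(X_{t_j}).
\]
If $X_0\sim\pinf$, the identity of Jarzynski \cite{J}, in the form given by Hummer and Szabo \cite{HS}, reads
\begin{equation}\label{eq:jar}
\mathbb E\bigl[e^{-W}f(X_T)\bigr]=\int f\ud\pinf .
\end{equation}

\begin{theorem}\label{thm:work}
Let $\Omega=\RR^d$ or $\TT^d$ with $d\ge2$. Let $\Gamma$ be a probability measure on $\Omega\times\Omega\times\RR$ with first marginal $\pinf$. Then $\Gamma$ is a weak limit of laws of $(X_0,X_T,W)$, for protocols of unrestricted duration with $X_0\sim\pinf$, if and only if
\begin{equation}\label{eq:gibbs}
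\int e^{-w}f(y)\,\Gamma(\mathrm{d}x,\mathrm{d}y,\mathrm{d}w)\le\int f\ud\pinf\qquad\text{for all bounded continuous }f\ge0 .
\end{equation}
\end{theorem}

\begin{remark}
The assumption $d\ge2$ is needed in Theorems \ref{thm:reach}, \ref{thm:dense} and \ref{thm:work}. On the circle the number of sign changes of $h_t-1$ cannot increase \cite{An}. On the line, $X_T$ is stochastically increasing in $X_0$.

Time dependence of the mobility is needed too. For autonomous $A$, the operator $S_A$ is a positive semidefinite contraction of $L^2(\pinf)$, so $\int h_0h_T\ud\pinf\ge\int h_T^2\ud\pinf$. A catalyst does not remove this constraint.

Our proofs give no useful estimate of the ellipticity constant $\Lambda$, or of the duration of the protocols.
\end{remark}

The argument for Theorem \ref{thm:reach} runs as follows. Thin insulating walls let us equilibrate any chosen set while leaving the rest unchanged, and a counter-current exchange turns these equilibrations into swaps. This proves Theorem \ref{thm:dense}. A local correction of the mobility then makes the control exact for Morse targets. To reach a H\"older target, we store free energy in a periodic pattern and pass it to finer and finer scales, using it at each scale to write the corresponding detail of the target. All stages are small perturbations of one rescaled solution, so the ellipticity constant stays bounded.

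\subsection*{Contribution}

The closest results we know of concern finite systems. There, the restrictions found in \cite{LK} can be lifted by an auxiliary memory or catalyst \cite{COK,SN}. Elementary operations with an ancilla suffice for the transitions between classical states \cite{P+}, and the analogue of \eqref{eq:jar} characterizes thermal operations with fluctuating work \cite{AMOP}. The counter-current exchange is classical, and it is used in \cite{COK} and in Komisarski's work on products of conditional expectations \cite{Ko}. That isotropic diffusions can approximate nonlocal symmetric ones in dimension three is due to Camar-Eddine and Seppecher \cite{CS}. The passage from R\'enyi divergences to majorization is a theorem of Mu, Pomatto, Strack and Tamuz \cite{MPST}, combined with the catalyst of \cite{DFLY}.

Our main contribution is the exact and global description of the reachable set of a uniformly parabolic equation in Theorems \ref{thm:renyi} and \ref{thm:reach}. Cascades to small scales appear in counterexamples to backward uniqueness such as Miller's \cite{Mi}, where one particular solution reaches equilibrium in finite time. Here the initial state is arbitrary and every admissible target is reached.

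Section \ref{sec:dense} proves Theorem \ref{thm:dense}, and Section \ref{sec:reach} proves Theorem \ref{thm:reach}. Catalysts are treated in Section \ref{sec:cat} and driven potentials in Section \ref{sec:work}.

\section{Markov operators as limits of Fokker-Planck evolutions}\label{sec:dense}

\subsection{Preliminaries}
By Ryff's theorem \cite{R}, $g\prec h$ if and only if $g=Mh$ for a Markov operator $M$. We also need some elementary facts about strict majorization.

\begin{lemma}\label{lem:maj}
All functions compared below have the same mean.
\begin{enumerate}
\item[(a)] If $g\precs h$, then $g\prec h$. Moreover $g'\precs h'$ whenever $\|g'-g\|_\infty$ and $\|h'-h\|_1$ are small enough. If $g\precs f\prec h$, then $g\precs h$.
\item[(b)] If $f$ is bounded and nonconstant with mean $\bar f$, and $0\le\kappa<1$, then $\bar f+\kappa(f-\bar f)\precs f$.
\item[(c)] If $g\precs h$, and $h$ has mean one and is bounded above and away from zero, then $\DD_\alpha(g)<\DD_\alpha(h)$ for all $\alpha\in[\frac12,\infty]$.
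\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $c$ outside $[\operatorname{ess\,inf}g,\operatorname{ess\,sup}g]$ we have $\int(g-c)_+\ud\pinf=(\bar h-c)_+$, so $\Delta_{g,h}(c)\ge0$ by Jensen's inequality. By continuity, $\Delta_{g,h}$ has a positive lower bound on a neighborhood of that interval, which gives the stability. The last assertion is immediate.

(b) Put $g=\bar f+\kappa(f-\bar f)$. By convexity,
\[
\Delta_{g,f}(c)\ge(1-\kappa)\Bigl(\int(f-c)_+\ud\pinf-(\bar f-c)_+\Bigr).
\]
This is positive on $(\operatorname{ess\,inf}f,\operatorname{ess\,sup}f)$, which contains $[\operatorname{ess\,inf}g,\operatorname{ess\,sup}g]$.

(c) Positivity of $\Delta_{g,h}$ at the two endpoints gives $\operatorname{ess\,inf}h<\operatorname{ess\,inf}g$ and $\operatorname{ess\,sup}g<\operatorname{ess\,sup}h$. This is the case $\alpha=\infty$. If $\Phi''>0$ on $(0,\infty)$, then
\[
\int\bigl(\Phi(h)-\Phi(g)\bigr)\ud\pinf=\int_0^\infty\Phi''(c)\,\Delta_{g,h}(c)\ud c>0 .
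\]
Apply this to $s^\alpha/(\alpha-1)$, $s^{1-\alpha}/(\alpha-1)$, $s\ln s$ and $-\ln s$.
\end{proof}

\begin{lemma}\label{lem:cont}
If $A_n\to A$ almost everywhere, with a common ellipticity constant $\Lambda$, then $S_{A_n}\to S_A$ strongly on $L^1(\pinf)$.
\end{lemma}

\begin{proof}
Let $h^n_t$ and $h_t$ be the solutions with a common initial value in $L^2(\pinf)$. Testing the difference of the equations with $h^n_t-h_t$ gives
\[
\|h^n_T-h_T\|_2^2\le\frac\Lambda2\int_0^T\!\!\int|(A_n-A)\nabla h_t|^2\ud\pinf\ud t\longrightarrow0 .
\]
The operators are contractions of $L^1(\pinf)$, so the claim follows by density.
\end{proof}

\subsection{Equilibrating a set}
For a set $D$ of positive measure, let $E_D$ be the Markov operator that replaces a function on $D$ by its $\pinf$-average over $D$ and leaves it unchanged elsewhere.

Let $G_1,\dots,G_n$ be bounded connected open sets with disjoint closures, each a finite union of open boxes. Put $G=\bigcup_iG_i$ and $\Pi h=1_GE_{G_1}\cdots E_{G_n}h$. Choose a smooth $\chi\colon\Omega\to[0,1]$ that vanishes exactly on $\overline G$, and set
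\[
\mathcal E_\lambda(f)=\int e^{-\lambda\chi}|\nabla f|^2\ud\pinf .
\]
Let $P^\lambda_t$ be the semigroup of $\mathcal E_\lambda$ on $L^2(\nu)$, for one of two reference measures. If $\nu=\pinf$, it is the evolution with mobility $e^{-\lambda\chi}$. If $\nu=e^{-\lambda\chi}\pinf$, it is the evolution with unit mobility in the potential $V+\lambda\chi$. The second case will be used in Section \ref{sec:work}.

\begin{lemma}\label{lem:wall}
In both cases, $1_GP^\lambda_\lambda(1_Gh)\to\Pi h$ in $L^2(\pinf)$ as $\lambda\to\infty$, for every $h\in L^2(\pinf)$.
\end{lemma}

\begin{proof}
We have $\nu\le\pinf$, with equality on $G$. Write $1_Gh=\Pi h+f$, where $f$ vanishes off $G$ and has mean zero on each $G_i$. The Poincar\'e inequalities on the $G_i$ and the spectral theorem give
\[
\|P^\lambda_tf\|_{L^2(\nu)}^2=\langle f,P^\lambda_{2t}f\rangle_\nu\le C\|f\|_2\,\mathcal E_\lambda(P_{2t}^\lambda f)^{1/2}\le Ct^{-1/2}\|f\|_2^2,
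\]
with $C$ independent of $\lambda$.

Next, approximate $\Pi h$ in $L^2(\pinf)$ by a function $\varphi\in C_c^\infty$ that is locally constant near $\overline G$. Then $\chi\ge c>0$ on the support of $\nabla\varphi$, so
\[
\|P_t^\lambda\varphi-\varphi\|^2_{L^2(\nu)}\le t\,\mathcal E_\lambda(\varphi)\le C_\varphi\, te^{-c\lambda}.
\]
Both bounds tend to zero for $t=\lambda\to\infty$.
\end{proof}

Let $\mathcal S$ be the closure, in the strong operator topology of $L^1(\pinf)$, of the operators $S_m$ with $m$ isotropic. Let $\mathcal S'$ be the strong closure of the finite products of operators $1_GP^\lambda_\lambda1_G$ of the second case, where $G$, $\chi$ and $\lambda$ may vary from factor to factor. All these operators are contractions, so $\mathcal S$ and $\mathcal S'$ are closed under composition.

\begin{lemma}\label{lem:avg}
If $d\ge2$, then $\mathcal S$ and $\mathcal S'$ contain every $E_D$.
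\end{lemma}

\begin{proof}
If $\pinf(D_n\triangle D)\to0$, then $E_{D_n}\to E_D$ strongly. So we may assume that $D$ is a finite union of dyadic cubes. Take a large box containing $D$ (the whole space if $\Omega=\TT^d$), tiled by small dyadic cubes $Q$. Write $sQ$ for the concentric dilate of $Q$.

Let $G_1$ be the open box with the closed cubes $(1-\delta)Q$, $Q\not\subset D$, removed. It is connected because $d\ge2$. Let the other $G_i$ be the open cubes $(1-2\delta)Q$, $Q\not\subset D$.

Given finitely many bounded functions $h$, we can make $\pinf(G^c)$ and $\|\Pi h-E_Dh\|_1$ as small as we wish by choosing the box, the tiling and $\delta$, in that order. Lemma \ref{lem:wall} then gives $E_D\in\mathcal S'$. In the first case we also have
\[
\|P^\lambda_\lambda h-1_GP^\lambda_\lambda(1_Gh)\|_1\le2\|h\|_\infty\,\pinf(G^c),
\]
so $E_D\in\mathcal S$.
\end{proof}

\subsection{Counter-current exchange}

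\begin{lemma}\label{lem:exchange}
A strongly closed semigroup of operators on $L^1(\pinf)$ that contains every $E_D$ contains every Markov operator.
\end{lemma}

\begin{proof}
Let $D,D'$ be disjoint sets of equal positive measure. Split them into parts $D_1,\dots,D_n$ and $D'_1,\dots,D'_n$ of equal measure. Apply $E_DE_{D'}$, then the $n^2$ operators $E_{D_i\cup D_j'}$ in lexicographic order of $(i,j)$, and then $E_DE_{D'}$ again.

Follow a particle that starts in $D_i$. Its first contact is $(i,1)$. After a contact $(k,j)$ it is in $D_k$ or in $D_j'$ with equal probability, and its next contact is $(k,j+1)$ or $(k+1,j)$ respectively. It ends in $D$ exactly when $n$ outcomes of the first kind occur before $n-i+1$ of the second kind. Equivalently, at least $n$ of the first $2n-i$ outcomes are of the first kind. By Hoeffding's inequality this has probability at most $e^{-i^2/4n}$.

The fraction of mass that stays in $D$ is therefore at most $\frac1n\sum_{i\ge1}e^{-i^2/4n}\le\sqrt{\pi/n}$. The same fraction stays in $D'$, since constants are preserved. Letting $n\to\infty$, we obtain the operator that averages over $D$ and over $D'$ and then exchanges the two values.

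Products of such exchanges give every permutation of a finite partition into cells of equal measure. Let $(M_{ij})$ be a doubly stochastic matrix on these cells, with entries in $\frac1k\ZZ$. Split each cell into $k$ equal parts, send $kM_{ij}$ parts of cell $j$ into cell $i$ by a permutation, and average over the cells. This realizes $(M_{ij})$. Such matrices are dense among the doubly stochastic ones by Birkhoff's theorem.

Finally, let $\mathbb E_n$ be the conditional expectations for an increasing, generating sequence of partitions into cells of equal measure. For a Markov operator $M$, each $\mathbb E_nM\mathbb E_n$ is given by a doubly stochastic matrix, and $\mathbb E_nM\mathbb E_n\to M$ strongly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
By Lemmas \ref{lem:avg} and \ref{lem:exchange}, $M\in\mathcal S$. Since $L^1(\pinf)$ is separable, $M$ is the limit of a sequence $S_{m_n}$. By Lemma \ref{lem:cont} we may take each $m_n$ smooth, and equal to $1$ near the ends of its time interval.
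\end{proof}

\section{Proof of Theorem \ref{thm:reach}}\label{sec:reach}

Put $h=p/\pinf$ and $g=q/\pinf$. By Moser's theorem \cite{Mo}, some smooth diffeomorphism $\Psi$ of $\TT^d$ carries $\pinf$ to Lebesgue measure. It preserves the form of \eqref{eq:weak}, with $A$ replaced by $(D\Psi\, A\,D\Psi^{\mathsf T})\circ\Psi^{-1}$, and it preserves majorization and H\"older continuity. We therefore assume $V=0$, except in Section \ref{sec:iso}, where isotropy is restored.

Clearly (ii) implies (i). Assume (i). The kernel of $S_A$ is bounded, H\"older continuous, and bounded below by some $\kappa\in(0,1)$ \cite{N,Ar}. Hence $g$ is H\"older continuous, and $g=1+(1-\kappa)(Mh-1)$ for a Markov operator $M$. If $g$ is nonconstant, then $g\precs Mh\prec h$ by Lemma \ref{lem:maj}(b). If $g=1$, then $\Delta_{g,h}(1)>0$ because $h\ne1$. This proves (iii).

The rest of the section shows that (iii) implies (ii). The equation is linear, so we may steer functions of either sign.

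\subsection{A correction lemma}
A \emph{Morse function} is a smooth function whose critical points are nondegenerate. All $C^k$ norms below are taken in the space variable. The constants in the next lemma do not depend on the period $N$, and this is what allows an iteration over scales.

\begin{lemma}[Correction lemma]\label{lem:corr}
Let $d\ge2$ and let $\psi$ be a $\ZZ^d$-periodic Morse function. There are $\rho,C>0$, depending only on $\psi$, with the following property. Let $v$ be a smooth solution of $\partial_tv=\divg(A\nabla v)$ on $[T-\tau,T]\times\RR^d$, with $A$ smooth, and let $E$ be a smooth vector field. Suppose that $v,A,E$ are $N\ZZ^d$-periodic for some integer $N\ge1$, and that
\[
\sup_t\|\nabla v_t-\nabla\psi\|_{C^2}\le\rho,\qquad\|E\|_{C^4}\le\rho .
\]
Then there is a smooth symmetric matrix field $B$ with the same period, vanishing for $t$ near $T-\tau$, such that
\[
\|B\|_\infty\le C\bigl(\tau^{-1}+\sup_t\|A_t\|_{C^2}\bigr)\|E\|_{C^4},
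\]
and $\partial_tu=\divg((A+B)\nabla u)$ has a smooth periodic solution with $u_{T-\tau}=v_{T-\tau}$ and $u_T=v_T+\divg E$.
\end{lemma}

The proof is given at the end of the section.

\subsection{Case (I): Morse targets}
We claim that if $g$ is Morse and $g\precs h$, then $h$ is steered to $g$ by a mobility that is smooth on the closed time interval.

Put $g_\tau=g-2\tau\Delta g$. For small $\tau$ we have $g_\tau\prec h$ by Lemma \ref{lem:maj}(a). Taylor expansion in time gives
\[
\sup_{0\le t\le2\tau}\|e^{t\Delta}g_\tau-g\|_{C^4}\le C\tau,\qquad\|e^{2\tau\Delta}g_\tau-g\|_{C^4}\le C\tau^2 .
\]
By Ryff's theorem and Theorem \ref{thm:dense}, a smooth mobility, equal to $1$ near its final time, steers $h$ to a function $f$ as close to $g_\tau$ in $L^1$ as we like. By the smoothing of the heat flow, we can arrange that $v_t=e^{t\Delta}f$ is within $\tau^2$ of $e^{t\Delta}g_\tau$ in $C^4$ for $\tau\le t\le2\tau$.

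The function $g-v_{2\tau}$ has mean zero, and $E=\nabla\Delta^{-1}(g-v_{2\tau})$ satisfies $\|E\|_{C^4}\le C\tau^2$. For small $\tau$, Lemma \ref{lem:corr} applies on $[\tau,2\tau]$ with $\psi=g$ and $A=\id$, and it gives $\|B\|_\infty\le C\tau\le\frac12$. Extend $B$ by zero to $[0,\tau]$. Then $\id+B$ steers $f$ to $g$, which proves the claim.

\subsection{Case (II): H\"older targets}
Let $g\in C^\beta$ with $0<\beta<1$, and let $g\precs h$. Put
\[
\kappa=2^{-\beta/2},\qquad\phi(x)=\sum_{i=1}^d\cos 2\pi x_i,\qquad\psi(x)=\kappa\,\phi(2x).
\]
Both functions are Morse with mean zero. Since $\phi(2\,\cdot)$ has the same distribution as $\phi$, Lemma \ref{lem:maj}(b) gives $\psi\precs\phi$. By Case (I), there are a smooth mobility $\bar A$ on $[0,1]\times\TT^d$ and a corresponding smooth solution $\bar h_t$ with $\bar h_0=\phi$ and $\bar h_1=\psi$. We fix this solution and perturb it.

\begin{lemma}\label{lem:stage}
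There is $\epsilon>0$ with the following property, for every integer $N\ge1$. Let a function $w$ and a vector field $J$ be smooth and $N\ZZ^d$-periodic, with $\|\nabla w\|_{C^6}+\|J\|_{C^4}\le\epsilon$. Then a smooth $N\ZZ^d$-periodic mobility between $\frac12\bar A$ and $2\bar A$ steers $\phi+w$ to $\psi+w+\divg J$ in unit time.
\end{lemma}

\begin{proof}
Let $w_t$ solve $\partial_tw_t=\divg(\bar A\nabla w_t)$ with $w_0=w$. The difference $w_t-w$ solves the same equation with zero initial value and source $\divg(\bar A\nabla w)$. The parabolic Schauder estimates on $\RR^d$ give
\[
\sup_{t\le1}\|\nabla w_t\|_{C^4}\le C\|\nabla w\|_{C^6},
\]
where $C$ depends only on $\bar A$. In particular, neither $N$ nor $\|w\|_\infty$ enters. Set
\[
v_t=\bar h_t+w_t,\qquad E=J-\int_0^1\bar A_t\nabla w_t\ud t .
\]
Then $\|E\|_{C^4}\le C\epsilon$ and $v_1+\divg E=\psi+w+\divg J$.

Let $\rho$ be the constant of Lemma \ref{lem:corr} for $\psi$. Fix $\tau$ such that $\|\nabla\bar h_t-\nabla\psi\|_{C^2}\le\rho/2$ on $[1-\tau,1]$. For small $\epsilon$ that lemma applies on this interval and gives $\|B\|_\infty\le C\epsilon$. The mobility $\bar A+B$ is then as required.
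\end{proof}

Let $\eta$ be an even mollifier in $C_c^\infty(\RR^d)$, and put $\eta_s=s^{-d}\eta(\cdot/s)$ and $g_k=\eta_{2^{-k}}*g$. Since $\partial_s\eta_s=-\divg(\frac xs\eta_s)$, we have
\[
g_{k+1}-g_k=\divg J_k,\qquad J_k=\int_{2^{-k-1}}^{2^{-k}}\Bigl(\frac xs\eta_s\Bigr)*g\ud s .
\]
The kernel $\frac xs\eta_s$ has integral zero, as do all its derivatives and those of $\eta_s$. Therefore
\begin{equation}\label{eq:moll}
\|D^{j+1}g_k\|_\infty\le C_j2^{k(j+1-\beta)},\qquad\|D^jJ_k\|_\infty\le C_j2^{k(j-1-\beta)},\qquad j\ge0 .
\end{equation}
Define the intermediate states
\[
u_k(x)=g_k(x)+\kappa^k\phi(2^kx).
\]
They have the same mean as $g$ and converge to $g$ uniformly. In the variable $y=2^kx$,
\[
\kappa^{-k}u_k=\phi+w,\qquad\kappa^{-k}u_{k+1}=\psi+w+\divg_yJ,
\]
where $w(y)=\kappa^{-k}g_k(2^{-k}y)$ and $J(y)=\kappa^{-k}2^kJ_k(2^{-k}y)$ have period $N=2^k$. By \eqref{eq:moll},
\[
\|\nabla w\|_{C^6}+\|J\|_{C^4}\le C\kappa^{-k}2^{-\beta k}=C2^{-\beta k/2}\longrightarrow0 .
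\]

Choose $k_0$ so large that for all $k\ge k_0$ this quantity is at most $\epsilon$, the function $\phi+w$ is Morse, and $u_k\precs h$. By Lemma \ref{lem:stage} and parabolic rescaling, a smooth mobility $A_k$ on $\TT^d$ steers $u_k$ to $u_{k+1}$ in time $4^{-k}$. Its ellipticity constant is at most twice that of $\bar A$. By Case (I), a smooth mobility $A_{k_0-1}$ steers $h$ to $u_{k_0}$, and we redefine $u_{k_0-1}=h$.

The total duration of the stages is finite, and the $A_k$ have a common ellipticity constant. Their concatenation is therefore a mobility. Solutions are continuous in time with values in $L^1$, so it steers $h$ to $g$.

\subsection{Isotropic mobilities}\label{sec:iso}
We first show that each stage is stable. There is $\delta_k\in(0,2^{-k})$ such that every $f$ with mean one and $\|f-u_k\|_1<\delta_k$ is steered exactly to $u_{k+1}$, in the same time, by a smooth mobility between $\frac12A_k$ and $2A_k$.

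To see this, let $v_t$, $0\le t\le T_k$, be the solution with mobility $A_k$ and initial value $f$. As $f\to u_k$ in $L^1$, it converges in $C^4$, uniformly on $[T_k/2,T_k]$, to the solution that ends at the Morse function $u_{k+1}$. Apply Lemma \ref{lem:corr} on a fixed short final interval, with $\psi=u_{k+1}$ and $E=\nabla\Delta^{-1}(u_{k+1}-v_{T_k})$.

We now return to the original coordinates and potential. The stages and their stability carry over. We use the theorem of Marino and Spagnolo \cite{MS}: every uniformly elliptic symmetric matrix field is a $G$-limit of scalar fields, whose upper and lower bounds depend only on $d$ and on the bounds of the matrix field. As $G$-convergence is local, this holds on the torus.

Apply the theorem to $e^{-V}A$ for a time-independent $A$. We obtain scalar fields $m_n$ such that the resolvents of $e^V\divg(e^{-V}m_n\nabla)$ converge strongly in $L^2$ to those of $e^V\divg(e^{-V}A\nabla)$. The semigroups then converge strongly by the Trotter-Kato theorem. A smooth time-dependent $A$ can be approximated by mobilities that are piecewise constant in time. With Lemma \ref{lem:cont}, it follows that $S_A$ is a strong limit of operators $S_m$, where $m$ is smooth, isotropic and equal to $1$ near the ends of the time interval. The bounds on $m$ depend only on $d$, $V$ and the ellipticity constant of $A$.

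Start from $f_{k_0-1}=h$, and suppose that we have reached $f_k$ with $\|f_k-u_k\|_1<\delta_k$. Take the mobility that steers $f_k$ to $u_{k+1}$. Replace it by an isotropic $m_k$ as above, chosen so that $f_{k+1}=S_{m_k}f_k$ satisfies $\|f_{k+1}-u_{k+1}\|_1<\delta_{k+1}$. The $m_k$ have common upper and lower bounds, and $f_k\to g$ in $L^1$. Their concatenation is an isotropic mobility, smooth before the final time, that steers $h$ to $g$. This proves (ii).

\begin{proof}[Proof of Lemma \ref{lem:corr}]
Choose a smooth $\theta\colon[T-\tau,T]\to[0,1]$ that vanishes near $T-\tau$, with $\theta(T)=1$ and $|\theta'|\le2/\tau$. Put $u=v+\theta\divg E$. Then
\[
\partial_tu-\divg(A\nabla u)=\divg J,\qquad J=\theta'E-\theta A\nabla\divg E .
\]
It suffices to construct, at each time, a symmetric field $B$ with
\[
\divg(B\nabla u)=\divg J,\qquad\|B\|_\infty\le C\|J\|_{C^2}.
\]
The construction will be linear in $J$, smooth in $t$, and will commute with integer translations. This gives the remaining assertions.

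Fix $s>0$ such that the balls $O_c$ of radius $2s$ about the critical points $c\in\RR^d$ of $\psi$ are disjoint, and $\|D^2\psi-D^2\psi(c)\|\le\frac14\|D^2\psi(c)^{-1}\|^{-1}$ on $O_c$. Take a periodic family of cutoffs $\zeta_c\in C_c^\infty(O_c)$, equal to $1$ within distance $s$ of $c$.

We have $\|\nabla u-\nabla\psi\|_{C^2}\le C\rho$. If $\rho$ is small, then $u$ has exactly one critical point $x_c$ in $O_c$. It lies within $s/2$ of $c$ and depends smoothly on $t$. Moreover, every average of $D^2u$ over points of $O_c$ has a uniformly bounded inverse, and $|\nabla u|$ is bounded below on the support of $1-\sum_c\zeta_c$. On $O_c$ we write $z=x-x_c$.

\emph{Step 1: removing the divergence at the critical points.} Set
\[
B_0=\sum_c\zeta_c\,\frac{\divg J(x_c)}{d}\,D^2u(x_c)^{-1},\qquad J_1=J-B_0\nabla u .
\]
Then $\divg J_1(x_c)=0$ for every $c$.

\emph{Step 2: removing the first jets.} The affine Taylor polynomial of $J_1$ at $x_c$ has the form $a+Mz$ with $\operatorname{tr}M=0$. Since $d\ge2$, we can put $b=\frac a{d-1}+\frac{Mz}d$ and define a vector field $K_c$ by
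\[
(K_c)_j=\sum_k\partial_k\bigl[\zeta_c\,(b_jz_k-b_kz_j)\bigr].
\]
It is divergence free by antisymmetry. If a field $e$ is divergence free and homogeneous of degree $n$ in $z$, then $\sum_k\partial_k(e_jz_k-e_kz_j)=(n+d-1)e_j$. Hence $K_c=a+Mz$ near $x_c$. The field $J_2=J_1-\sum_cK_c$ therefore vanishes, together with its first derivatives, at every $x_c$. It satisfies $\divg J_2=\divg J_1$ and $\|J_2\|_{C^2}\le C\|J\|_{C^2}$.

\emph{Step 3: dividing by the gradient.} Write $y=\nabla u(x)$. On $O_c$ we have $y=Hz$, where $H=\int_0^1D^2u(x_c+\sigma z)\ud\sigma$ has a bounded inverse. Taylor's formula with integral remainder and the substitution $z=H^{-1}y$ give
\[
(J_2)_k=\sum_{i,l}y_iy_l\,e^k_{il},
\]
with smooth functions $e^k_{il}=e^k_{li}$ bounded by $C\|J\|_{C^2}$. The matrix
\[
(B_c)_{kl}=\sum_iy_i\bigl(e^k_{il}+e^l_{ik}-e^i_{kl}\bigr)
\]
is symmetric. It satisfies $B_cy=J_2$, because the last two terms cancel when summed against $y_l$. Away from the critical points, the symmetric matrix
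\[
B_*=\frac{J_2y^{\mathsf T}+yJ_2^{\mathsf T}}{|y|^2}-\frac{(J_2\cdot y)\,yy^{\mathsf T}}{|y|^4}
\]
satisfies $B_*y=J_2$. (A similar division problem is solved in \cite{BM} to construct gradient flow metrics.) Finally, let
\[
B=B_0+\sum_c\zeta_cB_c+\Bigl(1-\sum_c\zeta_c\Bigr)B_* .
\]
Then $\divg(B\nabla u)=\divg(B_0\nabla u+J_2)=\divg J$, and $\|B\|_\infty\le C\|J\|_{C^2}$.
\end{proof}

\section{Proofs of Theorem \ref{thm:renyi} and Corollary \ref{cor:Rd}}\label{sec:cat}

Call a random variable a \emph{bounded ratio} if it has mean one and is bounded above and away from zero. For a bounded ratio $H$, the function $\alpha\mapsto\DD_\alpha(H)$ is non-decreasing and continuous on the compact interval $[\frac12,\infty]$. In this section, the factors in a product of random variables are independent.

\begin{lemma}\label{lem:cat}
Let $G,H$ be bounded ratios with $\DD_\alpha(G)<\DD_\alpha(H)$ for all $\alpha\in[\frac12,\infty]$. Then $GR\prec HR$ for some bounded ratio $R$ whose support is an interval.
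\end{lemma}

\begin{proof}
Regard $G$ and $H$ as the likelihood ratios of two binary experiments. By \cite[Theorem 1]{MPST}, the hypothesis implies $G_1\cdots G_n\prec H_1\cdots H_n$ for independent copies and all large $n$. (The inequalities at $\alpha=\infty$ give the genericity assumed there.)

Following \cite{DFLY}, let the law of $R_0$ be the average of the laws of $H_1\cdots H_kG_{k+1}\cdots G_{n-1}$ over $0\le k\le n-1$. The sum telescopes:
\[
\Delta_{GR_0,HR_0}=\tfrac1n\,\Delta_{G_1\cdots G_n,\,H_1\cdots H_n}\ge0 .
\]
Multiplying both sides by an independent positive variable preserves $\prec$. So we may take $R=R_0R_1$ with $R_1$ uniform on $[a,2-a]$. For small $a>0$, the support of $R$ is an interval.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:renyi}]
Put $h=p/\pinf$ and $g=q/\pinf$. Assume (i). By Theorem \ref{thm:reach} on $\TT^{d+1}$, the function $g\otimes r$ is H\"older continuous and $g\otimes r\precs h\otimes r$. Thus $q$ is H\"older continuous, and $\DD_\alpha(g\otimes r)<\DD_\alpha(h\otimes r)$ by Lemma \ref{lem:maj}(c). R\'enyi divergences are additive and $\DD_\alpha(r)$ is finite, so (ii) follows.

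Assume (ii). By Theorem \ref{thm:reach}, it suffices to find a smooth positive density $r$ with $g\otimes r\precs h\otimes r$. If $g=1$, take $r=1$.

Otherwise put $\tilde g=g+\epsilon(g-1)$. By the inequalities at $\alpha=\infty$, this is a bounded ratio for small $\epsilon>0$. As $\epsilon\to0$, the monotone functions $\alpha\mapsto\DD_\alpha(\tilde g)$ converge pointwise on $[\frac12,\infty]$ to the continuous function $\DD_\alpha(g)$, and hence uniformly. Fix $\epsilon$ such that $\DD_\alpha(\tilde g)<\DD_\alpha(h)$ on $[\frac12,\infty]$.

Let $R$ be given by Lemma \ref{lem:cat} for $\tilde g$ and $h$. Its quantile function $Q$ is continuous on $[0,1]$. Hence $r_0(z)=Q(2|z|)$, $|z|\le\frac12$, is a continuous positive density on $\TT$, and $\tilde g\otimes r_0\prec h\otimes r_0$.

By Lemma \ref{lem:maj}(b) we have $g\precs\tilde g$. Moreover,
\[
\Delta_{g\otimes r_0,\,\tilde g\otimes r_0}(c)=\int_\TT r_0(z)\,\Delta_{g,\tilde g}\bigl(c/r_0(z)\bigr)\ud z ,
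\]
and the integrand is continuous and nonnegative. Any $c$ between the minimum and the maximum of $g\otimes r_0$ equals $g(x)r_0(z)$ for some $(x,z)$, and the integrand is positive at this $z$. Therefore
\[
g\otimes r_0\precs\tilde g\otimes r_0\prec h\otimes r_0 .
\]
By Lemma \ref{lem:maj}(a), a sufficiently fine mollification $r$ of $r_0$ satisfies $g\otimes r\precs h\otimes r$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:Rd}]
Necessity follows from data processing, additivity and lower semicontinuity of the R\'enyi divergences \cite{EH}, since those of the catalyst are finite.

For sufficiency, put $h=p/\pinf$ and $g=q/\pinf$. Let $\mathbb E_n$ be as in the proof of Lemma \ref{lem:exchange}. For $f\ge0$ with mean one, define
\[
f^{(n)}=\bigl(1-\tfrac1n\bigr)\mathbb E_nf+\tfrac1n .
\]
These are bounded ratios, they converge to $f$ in $L^1$, and $f^{(n)}\prec f^{(n+1)}\prec f$. By lower semicontinuity, $\DD_\alpha(f^{(n)})$ increases to $\DD_\alpha(f)$. If $f^{(n)}$ is nonconstant, then $f^{(n)}\precs\mathbb E_nf^{(n+1)}\prec f^{(n+1)}$ by Lemma \ref{lem:maj}(b).

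We show that each $g^{(n)}\pinf$ is catalytically accessible. If $g^{(n)}$ is nonconstant, Lemma \ref{lem:maj}(c) gives
\[
\DD_\alpha(g^{(n)})<\DD_\alpha(g^{(n+1)})\le\DD_\alpha(g)\le\DD_\alpha(h).
\]
The open sets $\{\alpha:\DD_\alpha(g^{(n)})<\DD_\alpha(h^{(k)})\}$ increase with $k$ and cover $[\frac12,\infty]$, so one of them is the whole interval. Apply Lemma \ref{lem:cat}, and realize $R$ as a function on $(\RR,\gamma)$. Then $g^{(n)}\otimes R\prec h^{(k)}\otimes R\prec h\otimes R$. If $g^{(n)}$ is constant, the same holds with $R=1$. Ryff's theorem and Theorem \ref{thm:dense} on $\RR^{d+1}$ finish the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:work}}\label{sec:work}

Identity \eqref{eq:jar} follows by induction on the switches, since $e^{-U_j}$ is invariant during the $j$th step. The integrand in \eqref{eq:gibbs} is continuous and nonnegative, so its integral is lower semicontinuous under weak convergence. This proves necessity.

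For sufficiency, consider the protocol $V\to V+\lambda\chi\to V$ of duration $\lambda$, with $G$ and $\chi$ as in Lemma \ref{lem:wall}. No work is done if the particle is in $G$ at both switching times. If the initial law is $h\pinf$, the final law restricted to this event is $1_GP_\lambda^\lambda(1_Gh)\,\pinf$. By Lemmas \ref{lem:avg} and \ref{lem:exchange}, $\mathcal S'$ contains every Markov operator. The same holds with any smooth bounded perturbation $U$ of $V$ as the base potential. In particular:

\smallskip
\noindent$(*)$ \emph{Let $D_a,D_a'$ be finitely many pairwise disjoint sets with $\int_{D_a}e^{-U}=\int_{D_a'}e^{-U}>0$. There are protocols from $U$ to $U$ which, simultaneously for all $a$, carry the normalized law $1_{D_a}e^{-U}$ arbitrarily close in total variation to the normalized law $1_{D'_a}e^{-U}$, and do zero work with probability arbitrarily close to one.}
\smallskip

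Let $\Gamma$ satisfy \eqref{eq:gibbs}, which then holds for all Borel $f\ge0$. Fix $\epsilon\in(0,\frac12)$. Choose finitely many disjoint sets $C_i\subset\Omega$ of positive measure and finitely many disjoint intervals $I_k$, all of diameter at most $\epsilon$, such that the sets $C_i\times C_j\times I_k$ carry $\Gamma$-mass at least $1-\epsilon$. Index those of positive mass by $a=(i,j,k)$. Let $\Gamma_a$ be the mass, and put $w_a=\sup I_k$. The first marginal and \eqref{eq:gibbs} give
\[
\sum_{a:\,i(a)=i}\Gamma_a\le\pinf(C_i),\qquad\sum_{a:\,j(a)=j}e^{-w_a}\Gamma_a\le\pinf(C_j).
\]
Take a closed ball $O$ with $0<\pinf(O)\le\epsilon\min_i\pinf(C_i)$. By these inequalities we can find disjoint compact sets $F_a\subset C_{i(a)}\setminus O$, and disjoint sets $F'_a\subset C_{j(a)}\setminus O$, with
\[
(1-2\epsilon)\Gamma_a\le\pinf(F_a)\le(1-\epsilon)\Gamma_a,\qquad\pinf(F'_a)=e^{-w_a}\pinf(F_a).
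\]

The ball $O$ will serve as temporary storage. Choose a smooth $U'$ that equals $V$ off $O$ and satisfies $\int_Oe^{-U'}\ge1$. Choose a smooth $U$, with $U-V$ bounded, that equals $U'$ on $O$ and $V+w_a$ on each $F_a$. There are disjoint sets $O_a\subset O$ such that
\[
\int_{F_a}e^{-U}=\int_{O_a}e^{-U}=\int_{O_a}e^{-U'}=\int_{F'_a}e^{-U'} .
\]
Now run the following protocol, and condition on $X_0\in F_a$.
\begin{enumerate}
\item Switch from $V$ to $U$. The work is $w_a$, and the law of the particle is proportional to $1_{F_a}e^{-U}$.
\item Use $(*)$ to move each $F_a$ to $O_a$.
\item Switch from $U$ to $U'$. This costs no work on $O$.
\item Use $(*)$ to move each $O_a$ to $F'_a$.
\item Switch from $U'$ to $V$. This costs no work off $O$.
\end{enumerate}
If steps (2) and (4) are accurate enough, then $X_T\in F'_a$ and $W=w_a$ with conditional probability at least $1-\epsilon$, for every $a$. Hence $(X_0,X_T,W)$ can be coupled with a sample of $\Gamma$ so that each of the three coordinates differs by at most $\epsilon$, outside an event of probability at most $4\epsilon$. Letting $\epsilon\to0$ proves the theorem. \qed

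\end{document}
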